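# One More Example of a Low-Degree Polynomial: A Sharp Threshold for Sample Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding one convincing example to a labeled dataset can be easier than learning the labeling rule. We determine when this happens for polynomials of degree at most $d$ in $n$ variables over $\mathbb F_2$, answering a question of Bansal, Caro and Mahajan. Let $k$ be the dimension of the class. At total variation error $\varepsilon<1/2$, the number of uniform examples needed is $(1+o(1))\min\{k,\lambda_\varepsilon2^{n/2}\}$ at every degree, for an explicit constant $\lambda_\varepsilon$. Below the crossover it is $k+O(1)$. The proof shows that the evaluation matrix on $O(2^{n/2})$ distinct random points has asymptotically the rank distribution of a uniformly random binary matrix. In particular, $k$ examples determine the polynomial with probability $e^{-k^2/2^{n+1}}\prod_{i\ge1}(1-2^{-i})+o(1)$. For every linear class, we also show that amplification complexity is, up to constants, the size at which random samples stop being shattered. This last characterization fails for nonlinear classes.

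## 1 Introduction

A dataset can sometimes be enlarged by someone who cannot label a fresh point. Take examples $(X,f(X))$ with $X$ uniform on $n$ bits and $f$ arbitrary. Learning $f$ takes order $2^n$ examples. However, a sample much larger than $2^{n/2}$ contains many accidental repeats, and one deliberate repeat goes unnoticed among them. Parities behave differently. A sample much smaller than $n$ has linearly independent inputs, so a plausible extra example carries a bit that the data do not contain.

Axelrod et al. (2020) named this task *sample amplification*. Bansal, Caro and Mahajan (2026) introduced its version for Boolean concept classes and proved that parities are as hard to amplify as to learn. They left polynomials of higher degree as an open problem. Their lower bound depends on the probability that exactly $k$ examples determine a member of this $k$-dimensional class, and they observe that the literature on Reed–Muller codes does not supply that probability. They also ask whether a combinatorial dimension characterizes amplification. We address the polynomial problem in full: *at each degree, how many examples does it take to produce one more?*

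Our main result is a *sharp threshold at every degree*. To first order, an amplifier can do no better than the cheaper of two strategies: identify the polynomial, or ignore its structure and rely on repeats and guesses. The crossover occurs near $d=0.110n$. Below it, amplification saves only a bounded number of examples over exact learning. The underlying rank theorem gives the requested probability. Earlier results in this regime locate the rank transition to relative error $o(1)$, and only for degrees up to a small multiple of $n$.

Two further results concern the request for a dimension. For any linear class and any known input distribution, an average-case shattering number determines amplification complexity up to constants. For nonlinear classes, the same number can be exponentially large while a constant number of examples suffices.

## 2 Examples, amplifiers, and evaluation rank

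Let $\mathcal V$ be a known distribution on a finite set, and let $\mathcal F$ be a known class of $\mathbb F_2$-valued functions on that set. Write $P_f$ for the law of $(X,f(X))$ with $X\sim\mathcal V$.

**Amplifiers.** An amplifier is a randomized map $K$ from $t$ labeled examples to $t+1$. It may discard or alter its inputs, and its running time is unrestricted. Define
$$
\operatorname{err}(t)=\min_K\max_{f\in\mathcal F}\operatorname{TV}\big(KP_f^{\otimes t},P_f^{\otimes(t+1)}\big),\qquad
A_\varepsilon=\min\{t\ge0:\operatorname{err}(t)\le\varepsilon\}.
$$
Passing an extra example through unchanged shows that $\operatorname{err}$ is nonincreasing. Appending a fresh point with a random label gives error $1/2$. We therefore fix $\varepsilon\in(0,1/2)$.

**Polynomials.** Let $\mathcal P_{n,d}$ be the space of functions $\mathbb F_2^n\to\mathbb F_2$ of degree at most $d$. Its dimension is
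$$
k=k_{n,d}=\sum_{i\le d}\binom ni .
$$
For this class $\mathcal V$ is uniform. Put $\chi_f=(-1)^f$, and call $b(f)=\mathbb E_\xi\chi_f(\xi)$ the bias of $f$. Inner products and norms are taken with respect to the uniform probability measure.

**Rank.** Suppose $\mathcal F$ is a linear space, and let $X_1,X_2,\ldots$ be independent draws from $\mathcal V$. Let $R_t$ be the rank of $f\mapsto(f(X_1),\ldots,f(X_t))$, and let $D_t$ be the number of distinct points among $X_1,\ldots,X_t$. Then $R_t\le D_t\le t$. The sample is shattered when $R_t=t$, and it determines $f$ when $R_t=\dim\mathcal F$. As a benchmark, let $\widetilde R_t$ be the rank of a $D_t\times k$ matrix of independent fair bits.

Limits are taken as $n\to\infty$, with $1\le d\le n$ and $t$ depending arbitrarily on $n$. The statements are therefore uniform in the degree.

| Class | Quantity | Precision |
|---|---|---|
| Polynomials of any degree | $A_\varepsilon$ | Leading constant; additive $O(1)$ below the crossover (Thm. 1) |
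| Polynomials of any degree | Law of $R_t$ for $t=O(2^{n/2})$ | Vanishing total variation error (Thm. 2) |
| Any linear class | $A_\varepsilon$ | Constant factors (Thm. 4) |

## 3 A sharp amplification threshold at every degree

We state the threshold first, followed by the rank theorem and the counting bound on which it rests. For $J_\lambda\sim\operatorname{Poisson}(\lambda^2/2)$, set
$$
\Psi(\lambda)=\max_{\ell\ge0}\sum_{j\ge\ell}2^{\ell-j-1}\Pr(J_\lambda=j). \tag{1}
$$
This function decreases continuously and strictly from $1/2$ to $0$ (Appendix E). Define $\lambda_\varepsilon$ by $\Psi(\lambda_\varepsilon)=\varepsilon$.

**Theorem 1 (Amplification threshold).** *For $\mathcal P_{n,d}$ and fixed $\varepsilon\in(0,1/2)$,*
$$
A_\varepsilon=(1+o(1))\min\{k,\ \lambda_\varepsilon2^{n/2}\}.
$$
*If $\limsup k2^{-n/2}<\lambda_\varepsilon$, then $A_\varepsilon=k+O(1)$.*

For $\varepsilon\ge1/4$ the constant is $\lambda_\varepsilon=2\sqrt{\ln(1/(2\varepsilon))}$, so that $\lambda_{1/3}\approx1.27$. Above the crossover, knowing that the labels come from a polynomial gives no first-order advantage over knowing nothing about them.

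**Theorem 2 (Rank law).** *If $t=O(2^{n/2})$, then the total variation distance between the laws of $R_t$ and $\widetilde R_t$ tends to zero. Consequently, at every degree,*
$$
\Pr(R_k=k)=e^{-k^2/2^{n+1}}\prod_{i\ge1}(1-2^{-i})+o(1). \tag{2}
$$

The exponential factor in (2) accounts for repeated inputs. Conditioning on their absence gives a coding statement. When $k=O(2^{n/2})$, the Reed–Muller code of degree $n-d-1$, which has $k$ parity checks, corrects exactly $k$ random erasures with probability $0.2887\ldots+o(1)$. This covers the whole range in which the bound of Bansal, Caro and Mahajan can be nontrivial.

The proof requires counting polynomials close to a real vector. For $x\in[0,1]$, define
$$
L_{n,d}(x)=\log_2\max_{u:\mathbb F_2^n\to\mathbb R}\#\{f\in\mathcal P_{n,d}:\|u-\chi_f\|^2\le1-x\}.
$$

**Theorem 3 (Euclidean list sizes).** *Suppose $2\le d\le n/9$.*

*(a) For every $\eta>0$ there is a constant $C_\eta$ such that, for all $x\in[0,1]$,*
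$$
L_{n,d}(x)\le(1-x^{1/3}+\eta)k+C_\eta n .
$$

*(b) For $n$ above an absolute constant, $L_{n,d}(1-y)\le yk/4$ whenever $2^{-d}\le y\le10^{-6}$.*

In particular, a random polynomial has bias at least a fixed $\delta>0$ with probability at most $2^{-(\delta^{2/3}-o(1))k}$. The range $d\le n/9$ suffices because it extends past the crossover.

## 4 Rank and abstention: constructions and proof mechanism

**Why does rank obstruct amplification?** A sample of rank $i$ carries $i$ bits about a uniformly random member of a linear class. An output of rank $j>i$ is therefore correctly labeled with probability at most $2^{i-j}$. A verifier can check the labels and then accept with probability
$$
a_r(j)=\min\{1,2^{j-r}\}.
$$
Against this verifier, raising the rank gains the amplifier nothing. For every integer $r$, this gives
$$
\operatorname{err}(t)\ge\mathbb E\big[a_r(R_{t+1})-a_r(R_t)\big]. \tag{3}
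$$

**Amplifying without identification.** Under uniform inputs, an amplifier can resample from the points it has seen and guess a few further labels. The best mixture solves a linear program whose limiting value is (1). For other input distributions we use a predictor that abstains unless the label is forced.

> **Algorithm 1: Abstain and insert**
>
> **Inputs:** a pilot sample, $T$ further examples, and the distribution $\mathcal V$.
>
> **Abstain:** Let $C$ be the set of points at which all functions consistent with the pilot agree. If $\mathcal V(C)=0$, return any output.
>
> **Generate:** Draw $X$ from $\mathcal V$ conditioned on $C$, and attach its forced label.
>
> **Insert:** Place this example at a uniformly random position among the $T$ others. Return them after the unchanged pilot.

The predictor may abstain almost everywhere. The insertion is hidden as soon as $T\,\mathcal V(C)$ is large.

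**From rank to bias.** Computing in two ways the probability that a uniformly random polynomial vanishes on the sample gives
$$
\mathbb E\,2^{t-R_t}=\mathbb E_f(1+b(f))^t. \tag{4}
$$
The zero polynomial contributes $2^{t-k}$. Biases of order $2^{-n/2}$ account for repeated points. We show that all other biases contribute $o(1)$, even at $t=k$.

**Constant biases.** Along any direction, $f$ splits into a restriction $f_0$ and a derivative $f_1$. A vector correlated with $\chi_f$ yields a weaker predictor of $\chi_{f_1}$ and, once $f_1$ is known, a stronger predictor of $\chi_{f_0}$. The derivative carries at most a $d/n$ fraction of the dimension. When this fraction is below $1/8$, the gain outweighs the loss for the potential $x^{1/3}$. The resulting exponent suffices because $b^{2/3}>\log_2(1+b)$ on $(0,1)$.

**Why does the argument reach $2^{n/2}$?** A bias above $4\cdot2^{-s/2}$ has probability at most $2\exp(-k_{n-s,d}/4)$. Biases of that order receive weight $\exp(O(t2^{-s/2}))$ in (4). Since $k_{m,d}$ is log-concave in $m$, the two exponents need comparing only at the two ends of the range of $s$. One end requires $t=O(k)$ and the other requires $t=O(2^{n/2})$. These are the two terms in Theorem 1.

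## 5 Shattering governs linear classes but not nonlinear ones

For a linear class, define its *shattering threshold* by
$$
B=\min\{t\ge1:\Pr(R_t<t)\ge1/2\}.
$$
This is an average-case counterpart of the VC dimension.

**Theorem 4 (A dimension for linear classes).** *For every linear class, every $\mathcal V$, and every $\varepsilon\in(0,1/2)$,*
$$
\frac{B}{\lceil1/\log_2(1/(2\varepsilon))\rceil}-1\ \le\ A_\varepsilon\ \le\ B\left(\Big\lceil4\ln\frac2\varepsilon\Big\rceil+\frac4{\varepsilon^2}\right).
$$
*Algorithm 1 attains the upper bound.*

For linear classes, the freedom to alter the input is thus worth at most a constant factor. In a nonlinear class, one example can be informative enough to be split into two.

**Proposition 5 (Failure without linearity).** *For odd $n\ge3$ there is a class on $\mathbb F_2^n$, under uniform inputs, with $A_\varepsilon=O(\varepsilon^{-2})$, although random samples of size $o(2^{n/4})$ are shattered with probability $1-o(1)$.*

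The class of all functions shatters the same samples and has $A_\varepsilon\sim\lambda_\varepsilon2^{n/2}$. The labelings realized on typical samples of size $o(2^{n/4})$ therefore cannot distinguish constant from exponential amplification complexity.

## 6 Scope and interpretation

**What is sharp?** Theorem 1 gives the leading constant at every degree. Below the crossover, it bounds $A_\varepsilon-k$ but does not identify its value. All amplification statements concern one additional example.

**Erasures beyond the birthday scale.** When $k/2^{n/2}\to\infty$, equation (2) holds simply because inputs repeat. We make no claim about the rank of $k$ *distinct* random points in that regime. Amplification does not depend on it.

**What is not settled?** Proposition 5 excludes one kind of dimension for nonlinear classes, and others remain possible. Bansal, Caro and Mahajan also ask about cloning hypergraph states. Our results concern classical examples and do not answer that question.

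## 7 Relation to prior work

**Sample amplification.** Axelrod et al. (2020) determined the amplification rates for discrete distributions and Gaussian means. Axelrod et al. (2024) developed upper bounds by shuffling in synthetic points and lower bounds by comparing decision risks. The insertion step of Algorithm 1 is their shuffling technique. Bansal, Caro and Mahajan (2026) proved an error lower bound of $0.14$ for parities and noted the square-root upper bound for arbitrary functions. Inequality (3) refines their consistency argument by weighting the test with the rank. Predicting only forced labels goes back to Rivest and Sloan (1988), and measuring capacity by typical rather than worst-case labeling problems goes back to Cover (1965).

**Reed–Muller codes under erasures.** Abbe, Shpilka and Wigderson (2015) showed that $(1+o(1))k$ random points determine a polynomial when $d=o(n)$. They also showed that $(1-o(1))k$ random points are shattered when $d=o(\sqrt{n/\log n})$. Sberlo and Shpilka (2020) extended the first statement to $d\le n/50$. Bhandari, Harsha, Saptharishi and Srinivasan (2022) extended the second to $d\le\gamma n$ for a small constant $\gamma$, by estimating the first moment (4). Combined with (3), these results already give $A_\varepsilon=(1+o(1))k$ for sufficiently small $d/n$. Theorem 2 reaches the crossover, narrows the transition to a bounded window, and gives the law inside it. The capacity theorem of Kudekar et al. (2017) concerns constant rates, where $k$ is far above $2^{n/2}$.

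**Counting biased polynomials.** Kaufman, Lovett and Porat (2012) counted codewords through their derivatives, and Ben-Eliezer, Hod and Lovett (2012) proved tail bounds for the bias. Lemma 8 below is related to the use of a subspace of directions by Sberlo and Shpilka. Lemma 6 is the entropy bound for transitive codes of Rao and Sprumont (2022), with an arbitrary center. The two predictors in Lemma 7 are those of recursive decoding (Dumer, 2004). We apply them to an arbitrary real vector, average over the direction, and track a potential that gives the exponent needed at $t=k$.

## 8 Conclusion

For polynomials over $\mathbb F_2$, producing one more example costs as much as exact learning until repeated inputs offer a cheaper route. The reason is that, up to the birthday scale, evaluations at distinct random points have the rank of random linear equations. A shattering threshold extends this picture to all linear classes, up to constants. Finding a comparable description for nonlinear classes is still open.

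## Appendix A. Proof guide and elementary facts

Appendix B proves Theorem 3. Appendix C evaluates the moment (4), and Appendix D deduces Theorem 2. Appendix E proves Theorem 1. Appendix F proves Theorem 4 and Proposition 5.

Write $H$ for binary entropy in bits, and set $\mathcal P_{n,-1}=\{0\}$. We have
$$
k_{n,d}=k_{n-1,d}+k_{n-1,d-1},\qquad \frac{k_{n-1,d-1}}{k_{n,d}}\le\frac dn . \tag{5}
$$
The inequality holds because the ratio is the probability that a uniformly random subset of size at most $d$ contains a given element.

For $2\le d\le n/9$, we have $2^{-d}k\ge(n/2d)^d\ge n^24^{d-3}/d^2$. Hence, uniformly in this range,
$$
\frac{2^{-d}k}{d^5n}\to\infty. \tag{6}
$$
Since $H(1/9)=0.503\ldots>1/2$,
$$
k_{n,\lfloor n/9\rfloor}\,2^{-n/2}\to\infty. \tag{7}
$$

We use two classical facts.

- If $t2^{-n/2}\to\lambda<\infty$, then $t-D_t$ converges in total variation to $J_\lambda$.
- A uniform $i\times k$ binary matrix has dependent rows with probability at most $2^{i-k}$, and dependent columns with probability at most $2^{k-i}$. For $i=k$, it is invertible with probability $\prod_{j\le k}(1-2^{-j})$.

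To prove a limit, we pass freely to subsequences along which the relevant parameters converge.

## Appendix B. Polynomials near a real vector

Let $v\ne0$ and $c\in[0,1]$. Taking the center $u=cv/\|v\|$ in the definition of $L_{n,d}$ shows that
$$
\#\{f\in\mathcal P_{n,d}:\langle v,\chi_f\rangle\ge c\|v\|\}\le2^{L_{n,d}(c^2)}. \tag{8}
$$
Also $L_{n,d}(x)\le L_{n,d}(0)=k$.

### B.1 An entropy bound

**Lemma 6.** *Let $y\le1/2$. At most $2^{kH(y)}$ members of $\mathcal P_{n,d}$ differ from a given function $g$ on at most a $y$ fraction of the points. Consequently $L_{n,d}(1-y)\le kH(y)$.*

*Proof.* Let $f$ be uniform on the set being counted, and put $p_\xi=\Pr(f(\xi)\ne g(\xi))$. A polynomial of degree at most $d$ is determined by its values on any Hamming ball of radius $d$, and such a ball has $k$ points. The entropy of $f$ is thus at most the sum of $H(p_\xi)$ over any such ball. Averaging over the center and using concavity bounds it by $kH(\mathbb E_\xi p_\xi)\le kH(y)$.

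For the last claim, $\|u-\chi_f\|^2\le y$ implies that $\chi_f$ differs from $\operatorname{sign}u$ on at most a $y$ fraction of the points. Here and below, $\operatorname{sign}0=1$. ∎

### B.2 Splitting along a direction

**Lemma 7.** *Let $n\ge1$, $d\ge0$, $x\in(0,1]$ and $y=1-x$. There are numbers $x_h^\pm\in[0,1]$, indexed by nonzero $h\in\mathbb F_2^n$, such that for every $h$,*
$$
L_{n,d}(x)\le L_{n-1,d}(x_h^+)+L_{n-1,d-1}(x_h^-)+2n. \tag{9}
$$
*For uniform nonzero $h$,*
$$
\mathbb E_h(x_h^+)^{1/3}\ge\Big(\frac{2x}{1+x}\Big)^{1/3},\qquad
\mathbb E_h(x_h^-)^{1/3}\ge x^{3/2}-2^{1-n}. \tag{10}
$$
*Moreover, some $h$ satisfies*
$$
1-x_h^+\le\frac y{2-y},\qquad 1-x_h^-\le3y. \tag{11}
$$

*Proof.* **Choosing the center.** Fix a list $\mathcal L$ attaining the maximum in the definition of $L_{n,d}(x)$. Call $u$ a center if $\|u-\chi_f\|^2\le1-x$ for all $f\in\mathcal L$. Clipping a center to $[-1,1]$ gives another center. By compactness, we may choose a $[-1,1]$-valued center $u$ that maximizes $\sigma=\|u\|^2$.

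For $f\in\mathcal L$, put $\mu=\langle u,\chi_f\rangle$. The center condition reads $2\mu-\sigma\ge x$. It implies $\sigma>0$ and $\mu\ge\sqrt{x\sigma}$.

We claim that $\sigma\ge x$. Otherwise $\sqrt{x/\sigma}\,u$ is a center, because $2\sqrt{x/\sigma}\,\mu-x\ge x$. Its clipped version has larger norm than $u$ unless $u$ takes only the values $0,\pm1$. In that case $\mu\le\sigma$, so $x\le2\mu-\sigma\le\sigma$. Either way we have a contradiction. Thus
$$
x\le\sigma\le1,\qquad x\sigma\le\mu^2\le\sigma. \tag{12}
$$

**Two predictors.** For each $h\ne0$, fix linear coordinates $(w,c)\in\mathbb F_2^{n-1}\times\mathbb F_2$ in which $h=(0,1)$. Write $f(w,c)=f_0(w)+cf_1(w)$, with $f_0\in\mathcal P_{n-1,d}$ and $f_1\in\mathcal P_{n-1,d-1}$. Define
$$
u^-(w)=u(w,0)\,u(w,1),\qquad u^+(w)=\tfrac12\big(u(w,0)+u(w,1)\chi_{f_1}(w)\big).
$$
Let $z=u\chi_f$ and $r_h=\mathbb E_\xi z(\xi)z(\xi+h)$. Direct expansion, together with $|u|\le1$, gives
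$$
\langle u^-,\chi_{f_1}\rangle=r_h,\quad \|u^-\|^2\le\sigma,\quad
\langle u^+,\chi_{f_0}\rangle=\mu,\quad \|u^+\|^2=\frac{\sigma+r_h}2 .
$$
Set
$$
x_h^-=\frac{(r_h)_+^2}{\sigma},\qquad x_h^+=\frac{2\mu^2}{\sigma+r_h}.
$$
Both lie in $[0,1]$ by Cauchy–Schwarz.

**Encoding.** Sort $\mathcal P_{n-1,d-1}$ by decreasing correlation with $u^-$, breaking ties in a fixed order, and let $i$ be the position of $f_1$. Sort $\mathcal P_{n-1,d}$ by decreasing correlation with $u^+$, and let $j$ be the position of $f_0$. The triple $(h,i,j)$ determines $f$, since $(h,i)$ determines $f_1$ and hence $u^+$. By (8), or trivially when $r_h\le0$,
$$
ij\le M(f,h):=2^{L_{n-1,d-1}(x_h^-)+L_{n-1,d}(x_h^+)}.
$$
Let $M=\max_{f\in\mathcal L}\min_hM(f,h)$. Every $f\in\mathcal L$ has a code with $ij\le M$ and $i\le2^{k_{n-1,d-1}}$. By the harmonic sum, there are at most $M(1+k_{n-1,d-1})\le M2^n$ such pairs $(i,j)$. Hence $|\mathcal L|\le M2^{2n}$. Taking the numbers $x_h^\pm$ of an $f$ that attains $M$ proves (9).

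**Averages.** The mean of $r_h$ over all $h$ is $\mu^2$, and $r_0=\sigma$. The mean $\bar r$ over nonzero $h$ therefore satisfies $\mu^2-2^{1-n}\sigma\le\bar r\le\mu^2$. Convexity of $r\mapsto(\sigma+r)^{-1/3}$ and (12) give the first bound in (10). For the second,
$$
\mathbb E_h(x_h^-)^{1/3}\ge\mathbb E_h(x_h^-)^{1/2}\ge\frac{\bar r}{\sqrt\sigma}\ge x\sqrt\sigma-2^{1-n}\ge x^{3/2}-2^{1-n}.
$$

**A single direction.** Choose $h$ with $r_h\le\mu^2$. Then $x_h^+\ge2x/(1+x)$, which is the first bound in (11). Since $(1-z(\xi))(1-z(\xi+h))\ge0$, we have $r_h\ge2\mu-1\ge\sigma-y$. Thus
$$
x_h^-\ge(\sigma-y)_+^2/\sigma\ge\sigma-2y\ge1-3y. \qquad ∎
$$

### B.3 Proof of Theorem 3(a)

Define
$$
F_\gamma(x)=(1-\gamma)\Big(\frac{2x}{1+x}\Big)^{1/3}+\gamma x^{3/2}.
$$
The function
$$
\frac{F_{1/8}(x)}{x^{1/3}}=\frac78\Big(\frac2{1+x}\Big)^{1/3}+\frac18x^{7/6}
$$
is convex, and at $x=1$ it has value $1$ and derivative $0$. Hence $F_{1/8}(x)\ge x^{1/3}$. For $\gamma\le0.12$, it follows that
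$$
F_\gamma(x)\ge x^{1/3}+0.005\,(x^{1/3}-x^{3/2})\ge x^{1/3}+0.005\,x^{1/3}(1-x). \tag{13}
$$

Fix $\eta\in(0,1)$, and put $\kappa=\eta^3/800$ and $\eta_j=\max\{\eta,1-j\kappa\}$. We prove by induction on $j$ that whenever $d\le0.12(n-j)$,
$$
L_{n,d}(x)\le(1-x^{1/3}+\eta_j)k_{n,d}+3(2^j-1)n\qquad\text{for all }x\in[0,1]. \tag{14}
$$
The bound is trivial if $j=0$, if $d=-1$, or if $x^{1/3}\le\eta$. If $1-x\le\eta^2/4$, it follows from Lemma 6 and $H(y)\le2\sqrt y$.

In the remaining case, put $\gamma=k_{n-1,d-1}/k$, which is at most $0.12$ by (5). Apply the induction hypothesis to both terms of (9), average over $h$, and use (10). Since $\gamma k2^{1-n}\le1\le n$,
$$
L_{n,d}(x)\le\big(1-F_\gamma(x)+\eta_{j-1}\big)k+6(2^{j-1}-1)n+3n.
$$
Here $F_\gamma(x)\ge x^{1/3}+\kappa$ by (13), and $\eta_{j-1}-\kappa\le\eta_j$. This proves (14).

Take $j=\lceil1/\kappa\rceil$. For large $n$, the condition $d\le n/9$ implies $d\le0.12(n-j)$. The finitely many smaller $n$ are absorbed into $C_\eta$. ∎

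### B.4 Proof of Theorem 3(b)

Put $\theta(\alpha)=0.88\cdot0.53^\alpha+0.12\cdot3^\alpha$. Then $\theta(1/2)<0.85$, $\theta(1)<0.85$ and $\theta(3/2)<1$. By convexity, $\theta\le0.85$ on $[1/2,1]$.

Fix an integer $q\ge2$ and let $\alpha=1-1/q$. We prove by induction on $j$ that whenever $d\le0.12(n-j)$,
$$
L_{n,d}(1-y)\le\big[(10y)^{3/2}+3q\cdot0.85^j\,y^\alpha\big]k_{n,d}+2(2^j-1)n\qquad\text{for all }y\in[0,1]. \tag{15}
$$
This is trivial for $y\ge1/10$ or $d=-1$. For $j=0$, it follows from Lemma 6 and $H(y)\le y\log_2(e/y)\le3qy^\alpha$.

For the inductive step with $y<1/10$, use (9) with the direction in (11). It satisfies $1-x_h^+\le0.53y$ and $1-x_h^-\le3y$. By (5), the two terms in the bracket are multiplied by at most $\theta(3/2)$ and $\theta(\alpha)$, respectively. The additive term is at most $4(2^{j-1}-1)n+2n$. This proves (15).

Now take $q=d$, and let $j$ be the least integer with $6d\cdot0.85^j\le1/12$. Then $2^j=O(d^5)$, so $d\le n/9\le0.12(n-j)$ for large $n$. For $2^{-d}\le y\le10^{-6}$, each of the three terms in (15) is at most $yk/12$. The first uses $y\le10^{-6}$, the second uses $y^\alpha\le2y$, and the third uses (6). ∎

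## Appendix C. The first moment

In this appendix $f$ is uniform on $\mathcal P_{n,d}$ and $b=b(f)$. The values of $f$ at any $d+1$ distinct points are independent fair bits, because a product of $d$ affine forms separates any one of the points from the others. In particular, $\mathbb Eb^2=2^{-n}$.

### C.1 Small biases

**Lemma 8.** *For integers $0\le s\le n$, we have $\Pr(b\ge4\cdot2^{-s/2})\le2\exp(-k_{n-s,d}/4)$.*

*Proof.* Let $V$ be an independent, uniformly random subspace of dimension $s$. Let $b_V(\xi)$ be the mean of $\chi_f$ on $\xi+V$. A nonzero character is trivial on $V$ with probability at most $2^{-s}$. For fixed $f$, Parseval's identity therefore gives $\mathbb E_{V,\xi}(b_V(\xi)-b)^2\le2^{-s}$.

Let $E$ be the event that $b_V\le0$ on at most $1/8$ of the cosets. If $b\ge4\cdot2^{-s/2}$, Chebyshev's inequality bounds the expected fraction of such cosets by $1/16$. Thus $\Pr(E\mid f)\ge1/2$ for every such $f$.

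Now fix $V$, and choose coordinates $(w,v)$ in which $V=\{w=0\}$. Write $f=g+f'$, where $g(w)=f(w,0)$. Then $g$ is uniform on $\mathcal P_{n-s,d}$ and independent of $f'$. Also $b_V(w)=\chi_g(w)\beta(w)$, where $\beta$ depends only on $f'$.

On $E$, the function $\chi_g$ agrees with $\operatorname{sign}\beta$ outside a $1/8$ fraction of the points. Lemma 6 gives
$$
\Pr(E)\le2^{-(1-H(1/8))k_{n-s,d}}\le e^{-k_{n-s,d}/4}. \qquad ∎
$$

**Lemma 9.** *Put $\delta_*=4\cdot2^{-21/2}$ and fix $\Lambda\ge1$. If $d\le n/9$ and $t\le\min\{k,\Lambda2^{n/2}\}$, then $\mathbb E[e^{2tb};\,b\le\delta_*]=O(1)$.*

*Proof.* We have $k_{m+1,d}/k_{m,d}=2-\binom md/k_{m,d}$. This ratio is nonincreasing in $m$, since $\binom mi/\binom md$ is nonincreasing in $m$ for $i\le d\le m$. Hence $\phi(m)=k_{m,d}2^{-m/2}$ is log-concave.

Choose a constant $m_0$ with $2^{m_0/2}\ge96\Lambda$. We claim that, for large $n$,
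$$
\phi(m)\ge96\,t\,2^{-n/2}\qquad(m_0\le m\le n-21). \tag{16}
$$
By log-concavity, it suffices to check the endpoints.

- At $m=n-21$, inequality (5) gives $\phi(m)\ge(0.88\sqrt2)^{21}k2^{-n/2}$, and $(0.88\sqrt2)^{21}>96$.
- At $m=m_0$ with $d\ge m_0$, we have $\phi(m_0)=2^{m_0/2}\ge96\Lambda$.
- At $m=m_0$ with $d<m_0$, we have $t\le(n+1)^{m_0}$. The right side of (16) then tends to zero, while $\phi(m_0)\ge2^{-m_0/2}$.

Write $\delta_s=4\cdot2^{-s/2}$. For $22\le s\le n-m_0$, on the event $\delta_s<b\le\delta_{s-1}$, inequality (16) gives
$$
2tb\le12\,t\,2^{-s/2}\le k_{n-s,d}/8.
$$
By Lemma 8, this event contributes at most $2e^{-k_{n-s,d}/8}\le2e^{-(n-s+1)/8}$. These contributions have a bounded sum. On the remaining event $b\le\delta_{n-m_0}$, we have $2tb\le8\Lambda2^{m_0/2}$. ∎

### C.2 Biases bounded away from zero

**Lemma 10.** *If $d\le n/9$ and $t\le k$, then for every fixed $\delta>0$,*
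$$
\mathbb E\big[(1+b)^t;\ f\ne0,\ |b|>\delta\big]\to0 .
$$

*Proof.* Negative biases contribute at most $\Pr(|b|>\delta)\le2^{-n}/\delta^2$. If $d=1$, no nonzero polynomial has positive bias, so assume $d\ge2$.

There are at most $2^n$ possible positive biases. By (8), a given value $\beta>\delta$ contributes at most
$$
W(\beta)=2^{L_{n,d}(\beta^2)}\Big(\frac{1+\beta}2\Big)^k.
$$
A nonzero polynomial of degree at most $d$ is nonzero on at least a $2^{-d}$ fraction of the points. Thus $\omega=(1-\beta)/2\ge2^{-d}$, and $y=1-\beta^2$ lies in $[2\omega,4\omega]$.

If $y\le10^{-6}$, Theorem 3(b) gives
$$
W(\beta)\le2^{\omega k}(1-\omega)^k\le2^{-0.4\,\omega k}\le2^{-0.4\cdot2^{-d}k}.
$$

Otherwise $\beta$ lies in a fixed compact subset of $(0,1)$, and Theorem 3(a) gives
$$
\log_2W(\beta)\le\big(\log_2(1+\beta)-\beta^{2/3}+\eta\big)k+C_\eta n.
$$
We check that $\log_2(1+\beta)<\beta^{2/3}$ on $(0,1)$. With $v=\beta^{2/3}$, this says that $G(v)=\ln(2^v-1)-\frac32\ln v$ is positive. Now $G(1)=0$, and concavity gives $1-2^{-v}\ge v/2$, so
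$$
vG'(v)=\frac{v\ln2}{1-2^{-v}}-\frac32\le2\ln2-\frac32<0.
$$
Choosing $\eta$ small therefore gives $\log_2W(\beta)\le-c_\delta k+C_\eta n$ for some $c_\delta>0$.

In both cases, (6) shows that $2^nW(\beta)\to0$ uniformly. ∎

### C.3 Evaluation of the moment

**Lemma 11.** *If $d\le n/9$, $t\le k$ and $t2^{-n/2}\to\lambda<\infty$, then*
$$
\mathbb E(1+b)^t=e^{\lambda^2/2}+2^{t-k}+o(1).
$$

*Proof.* First, $tb$ converges in distribution to $N(0,\lambda^2)$. For $\lambda=0$, this follows from $\mathbb Eb^2=2^{-n}$. For $\lambda>0$, the condition $t\le k$ forces $d\to\infty$. Each fixed moment of $2^{n/2}b$ then eventually equals that of a normalized sum of $2^n$ independent signs, and the method of moments applies.

Since $tb^2\to0$ in probability, $(1+b)^t\mathbf 1\{b\le\delta_*\}$ converges in distribution to $e^{\lambda Z}$, where $Z$ is standard normal. It is bounded in $L^2$ by Lemma 9, so its mean tends to $e^{\lambda^2/2}$. On $b>\delta_*$, the zero polynomial contributes $2^{t-k}$ and the other polynomials contribute $o(1)$ by Lemma 10. ∎

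## Appendix D. The rank law

**Lemma 12.** *At every degree, if $t\le k$ and $t=O(2^{n/2})$, then*
$$
\Pr(R_t<D_t)\le2^{t-k}+o(1).
$$

*Proof.* Assume $t2^{-n/2}\to\lambda$, and first let $d\le n/9$. Fatou's lemma gives
$$
\liminf\mathbb E\,2^{t-D_t}\ge\mathbb E\,2^{J_\lambda}=e^{\lambda^2/2}.
$$
Since $\mathbf 1\{R_t<D_t\}\le2^{t-R_t}-2^{t-D_t}$, the claim follows from (4) and Lemma 11.

For larger $d$, apply this bound at degree $\lfloor n/9\rfloor$, where it is $o(1)$ by (7). Raising the degree cannot decrease $R_t$. ∎

**Proof of Theorem 2.** Along a subsequence, one of three cases holds.

*Case 1: $t-k\to-\infty$.* By Lemma 12 and Appendix A, both $R_t$ and $\widetilde R_t$ equal $D_t$ with probability $1-o(1)$.

*Case 2: $t=k+j$ for a fixed integer $j$.* Here $k=O(2^{n/2})$, so eventually $d\le n/9$ by (7). Realize $\widetilde R$ by adding an independent uniform row whenever a new point appears. Fix $s>|j|$ and put $t_0=k-s$.

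By Lemma 12, with probability at least $1-2^{1-s}-o(1)$ we have $R_{t_0}=\widetilde R_{t_0}=D_{t_0}$. Let $I$ be the space of polynomials vanishing at the first $t_0$ points. On this event, $I$ and the null space of the uniform matrix have the same dimension
$$
c=s+(t_0-D_{t_0}),
$$
which is bounded in probability.

For fixed $\delta>0$, the expected number of nonzero $f\in I$ with $|b(f)|>\delta$ is
$$
2^s\,\mathbb E\big[(1+b)^{t_0};\ f\ne0,\ |b|>\delta\big],
$$
which tends to zero by Lemma 10. Hence $\max_{f\in I\setminus\{0\}}|b(f)|\to0$ in probability.

Evaluation at a fresh uniform point is a random linear functional on $I$, and its Fourier coefficients are the numbers $b(f)$ for $f\in I$. By Parseval's identity, its total variation distance from a uniform functional is at most $2^{c/2}\max_{f\in I\setminus\{0\}}|b(f)|$. This tends to zero in probability. A fresh uniform row restricts to an exactly uniform functional on the other null space.

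The next $s+j$ points are all new with probability $1-o(1)$. So, on the event above, both rank increments from $t_0$ to $t$ are asymptotically distributed as the rank of a uniform $(s+j)\times c$ matrix. The limit superior of the total variation distance between the laws of $R_t$ and $\widetilde R_t$ is thus at most $2^{1-s}$. Let $s\to\infty$.

*Case 3: $t-k\to+\infty$.* Again $k=O(2^{n/2})$, and we may assume $k2^{-n/2}\to\lambda$. For fixed $j$, Case 2 and Appendix A give
$$
\limsup\Pr(R_{k+j}<k)=\limsup\Pr(\widetilde R_{k+j}<k)\le\mathbb E\min\{1,2^{J_\lambda-j}\}. \tag{17}
$$
The right side tends to zero as $j\to\infty$. By monotonicity, $R_t$ and $\widetilde R_t$ both equal $k$ with probability $1-o(1)$.

It remains to prove (2). If $k=O(2^{n/2})$, use
$$
\Pr(\widetilde R_k=k)=\Pr(D_k=k)\prod_{i\le k}(1-2^{-i})
$$
and the Poisson limit for $k-D_k$. If $k2^{-n/2}\to\infty$, then $\Pr(D_k=k)\to0$, and both sides of (2) tend to zero. ∎

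## Appendix E. The amplification threshold

### E.1 A lower bound for every amplifier

**Proof of (3).** Let $\mathcal F$ be any linear class, of dim$ $ension $k$, and draw $f$ uniformly from it. The verifier rejects a sample if any label disagrees with $f$. Otherwise it accepts with probability $a_r(j)$, where $j$ is the rank of the sample's points. A genuine sample of size $t+1$ is accepted with probability $\mathbb Ea_r(R_{t+1})$.

Condition on the amplifier's input, of rank $i$, and on its output, of rank $j$. Then $f$ is uniform on a set of size $2^{k-i}$, and at most $2^{k-j}$ functions agree with the output. The acceptance probability is at most
$$
a_r(j)\min\{1,2^{i-j}\}\le a_r(i).
$$
The difference between the two acceptance probabilities, averaged over $f$, is therefore at least the right side of (3). ∎

### E.2 An amplifier that ignores the class

Let $\mathcal A$ be the set of functions $a:\mathbb Z\to[0,1]$ with $a(i)\le a(i+1)\le2a(i)$ for all $i$. It contains every $a_r$.

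**Lemma 13.** *For every class under uniform inputs,*
$$
\operatorname{err}(t)\le\sup_{a\in\mathcal A}\mathbb E\big[a(D_{t+1})-a(D_t)\big].
$$

*Proof.* Let $p$ and $q$ be the laws of $D_t$ and $D_{t+1}$, and let $Q$ be a stochastic matrix between their supports. On seeing $i$ distinct points, the amplifier draws $j\sim Q(i,\cdot)$ and forms a labeled $j$-set:

- If $j\le i$, it keeps a uniformly random $j$-subset of the points.
- If $j>i$, it adds $j-i$ uniformly random new points with independent fair labels.

It then outputs a uniformly random sequence of length $t+1$ whose set of entries is exactly this $j$-set.

All labels are correct with probability $2^{-(j-i)_+}$, whatever the points are. Given $j$ and correctness, the output has the law of a genuine sample conditioned on $D_{t+1}=j$. For every $f$, the error is therefore
$$
\max_{0\le\alpha_j\le1}\ \sum_j\alpha_j\Big(q_j-\sum_ip_iQ(i,j)2^{-(j-i)_+}\Big).
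$$
By the minimax theorem, its minimum over $Q$ equals
$$
\max_\alpha\Big(\sum_jq_j\alpha_j-\sum_ip_ia(i)\Big),\qquad a(i)=\max_j\alpha_j2^{-(j-i)_+}.
$$
This function $a$ belongs to $\mathcal A$ and satisfies $a(j)\ge\alpha_j$. ∎

**Lemma 14.** *If $t2^{-n/2}\to\lambda<\infty$, then the supremum in Lemma 13 converges to $\Psi(\lambda)$. So does the supremum restricted to the functions $a_r$.*

*Proof.* Both families are invariant under integer shifts. By the Poisson limit, the suprema converge to the corresponding suprema of $\mathbb E[a(1-J_\lambda)-a(-J_\lambda)]$.

The coefficient of $a(i)$ in this expression is $\Pr(J_\lambda=1-i)-\Pr(J_\lambda=-i)$. By unimodality, there is an $i_0$ such that it is nonpositive for $i<i_0$ and nonnegative for $i\ge i_0$. Replace $a\in\mathcal A$ by $\min\{1,a(i_0)2^{i-i_0}\}$. The new function is no larger below $i_0$ and no smaller above it, so the objective does not decrease. It is also either zero or a convex combination of two consecutive functions $a_r$. The two limiting suprema are therefore equal.

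For $a=a_{1-\ell}$, the objective is $\sum_{j\ge\ell}2^{\ell-j-1}\Pr(J_\lambda=j)$. Negative $\ell$ give less than $\ell=0$, which yields (1). ∎

**Properties of $\Psi$.** Let $G$ be independent of $J_\lambda$, with $\Pr(G=g)=2^{-g-1}$ for $g\ge0$. Then $\Psi(\lambda)$ is the largest point mass of $J_\lambda-G$. It is continuous in $\lambda$, equals $1/2$ at zero, and tends to zero at infinity. Increasing $\lambda$ convolves this law with a distribution of infinite support, which strictly lowers its largest mass.

The law is log-concave, with masses $\frac12e^{-\lambda^2/4}$ at $0$ and $e^{-\lambda^2/4}-e^{-\lambda^2/2}$ at $1$. Hence $\Psi(\lambda)=\frac12e^{-\lambda^2/4}$ whenever this value is at least $1/4$. This gives the formula for $\lambda_\varepsilon$ stated after Theorem 1.

### E.3 Proof of Theorem 1

Suppose $t<k$ and $t2^{-n/2}\to\lambda<\infty$. Combining (3), the inequality $R_t\le D_t$, and Lemmas 12 and 14 gives
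$$
\operatorname{err}(t)\ge\Psi(\lambda)-2^{t+1-k}-o(1). \tag{18}
$$
Pass to a subsequence along which $k2^{-n/2}\to\nu\in[0,\infty]$.

*If $\nu<\lambda_\varepsilon$,* choose a constant $s\ge1$ with $2^{1-s}<\Psi(\nu)-\varepsilon$. By (18) and the monotonicity of $\operatorname{err}$, eventually $A_\varepsilon>k-s$.

For the upper bound, an amplifier whose input has rank $k$ can identify $f$ and append a fresh example. Hence $\operatorname{err}(k+j)\le\Pr(R_{k+j}<k)$. By (17), this is eventually below $\varepsilon$ for a large constant $j$. Thus $A_\varepsilon=k+O(1)$.

*If $\nu\ge\lambda_\varepsilon$,* put $t=\lfloor\lambda2^{n/2}\rfloor$ for a fixed $\lambda>0$. When $\lambda<\lambda_\varepsilon$, we have $k-t\to\infty$, so (18) gives $\operatorname{err}(t)>\varepsilon$ eventually. When $\lambda>\lambda_\varepsilon$, Lemmas 13 and 14 give $\operatorname{err}(t)<\varepsilon$ eventually. Thus $A_\varepsilon=(1+o(1))\lambda_\varepsilon2^{n/2}$. ∎

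## Appendix F. Other concept classes

### F.1 Proof of Theorem 4

**Lower bound.** Let $t=A_\varepsilon+1$. The difference $a_t(R_t)-a_t(R_{t-1})$ is nonnegative, and it equals $1/2$ when $R_t=t$. So (3) gives $\Pr(R_t=t)\le2\varepsilon$.

A sample of size $jt$ is shattered only if each of its $j$ disjoint blocks of size $t$ is shattered. Hence $\Pr(R_{jt}=jt)\le(2\varepsilon)^j$. Taking $j=\lceil1/\log_2(1/(2\varepsilon))\rceil$ gives $B\le jt$.

**Upper bound.** Let $C_i$ be the set of points whose labels are forced by the first $i$ examples. These sets increase with $i$. By linearity, $R_{i+1}=R_i$ exactly when $X_{i+1}\in C_i$. Therefore
$$
\frac12\le\Pr(R_B<B)\le\Pr\Big(\mathcal V(C_B)\ge\frac1{4B}\Big)+\sum_{i=0}^{B-1}\Pr\Big(X_{i+1}\in C_i,\ \mathcal V(C_i)<\frac1{4B}\Big).
$$
The sum is at most $1/4$. A block of $B$ examples thus forces the labels on a set of mass at least $1/(4B)$ with probability at least $1/4$. With a pilot of $\lceil4\ln(2/\varepsilon)\rceil$ independent blocks, the mass $\beta=\mathcal V(C)$ is at least $1/(4B)$ except with probability at most $\varepsilon/2$.

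Condition on such a pilot, and take $T=\lfloor4B/\varepsilon^2\rfloor$. The remaining $T+1$ outputs of Algorithm 1 have density $M/((T+1)\beta)$ with respect to $P_f^{\otimes(T+1)}$, where $M$ counts the points in $C$. Under that product law, $M$ is binomial with parameters $T+1$ and $\beta$. The conditional error is therefore
$$
\frac12\,\mathbb E\Big|\frac M{(T+1)\beta}-1\Big|\le\frac1{2\sqrt{(T+1)\beta}}\le\frac\varepsilon2 .
$$
The pilot itself has the correct law, so the total error is at most $\varepsilon$. ∎

### F.2 Proof of Proposition 5

Let $n=2m+1$, and write points as $(c,v,w)\in\mathbb F_2\times\mathbb F_2^m\times\mathbb F_2^m$. For each balanced function $\theta:\mathbb F_2^m\to\mathbb F_2$, define
$$
f_\theta(0,v,w)=\theta(v),\qquad f_\theta(1,v,w)=\theta(v)\theta(w).
$$
If $t=o(2^{m/2})$, then the $2t$ addresses $v,w$ in a sample are distinct with probability $1-o(1)$. Their $\theta$-values can then be chosen to realize any labeling and extended to a balanced function. So the sample is shattered.

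Call a positively labeled example *type $c$* according to its first coordinate, and place all negative examples in a third type. For every $\theta$, types $0$ and $1$ have probabilities $1/4$ and $1/8$.

The amplifier replaces the first type-$1$ example $(1,v,w)$ by the two positive examples $(0,v,U)$ and $(0,w,U')$, where $U,U'$ are fresh uniform addresses. It then shuffles the sample. If there is no type-$1$ example, it returns an arbitrary output.

Given type $1$, the addresses $v,w$ are independent and uniform on $\theta^{-1}(1)$. The two replacements are therefore independent genuine examples of type $0$. Conditional on the type counts, a successful output has the correct law.

Let $M_0,M_1$ count the two positive types in a sample of size $t+1$. Comparing multinomial probabilities shows that the successful part of the output law has density
$$
\rho=\frac{2M_0(M_0-1)}{(t+1)(M_1+1)}
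$$
with respect to $P_{f_\theta}^{\otimes(t+1)}$. For an absolute constant $C$,
$$
(1-\rho)_+\le\frac Ct\big(|M_0-t/4|+|M_1-t/8|+1\big).
$$
The error is at most $\mathbb E(1-\rho)_+=O(t^{-1/2})$, which gives $A_\varepsilon=O(\varepsilon^{-2})$. ∎
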